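# The Cost of Most Expressive Link Representation from Node Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Graph Neural Network (GNN) that represents a link through the embeddings of its endpoints confuses links whose endpoints are automorphic. Scalable methods avoid this by letting the embeddings break symmetry, for instance by hashing. We ask how long the embeddings must be if one fixed decoder is to give two links the same representation exactly when they are automorphic. Polylogarithmic length is impossible: on vertex-transitive graphs with at most $n$ nodes, $(\log n)^{\Omega(\log\log n/\log\log\log n)}$ bits are necessary. The obstruction, however, concerns few links. On every graph, $O(\varepsilon^{-2}\log^{11}n)$ bits give an invariant representation that is most expressive outside an $\varepsilon$ fraction of the links between any two node orbits. Consequently, $O(n^{2/3}\log^5 n)$ bits suffice for all links. The lower bound turns Frankl–Wilson Ramsey graphs into symmetric graphs. The upper bounds rest on a structure theorem for arbitrary permutation groups.

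## 1 Introduction

Link-level tasks require a model to process a very large number of node pairs. The cheapest design computes one embedding per node and then represents each link from its two endpoints. For GNNs this design suffers from the *automorphic node problem*. Automorphic nodes receive equal embeddings, so links with automorphic endpoints are confused even when the links are not automorphic [2, 3, 4]. Lachi et al. [1] place this defect at the base of their hierarchy of link models, observing that no increase in the power of the endpoint encoder removes it. They also report that it matters most on highly symmetric datasets, and Shao et al. [5] reach a similar conclusion with an edge-level measure.

There are two main remedies. One returns to the graph for every link, as the labeling trick does [3]. The other keeps one embedding per node but lets it break symmetry [4, 6]. Srinivasan and Ribeiro [2] show that structural representations can be recovered from the *distribution* of such embeddings, but this does not bound the length of a stored embedding. We therefore ask:

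> Can node embeddings of polylogarithmic length, read by a fixed decoder, represent links exactly up to automorphism?

Storing at each node the class of each of its links takes $O(n\log n)$ bits. We know of no earlier sublinear bound for general graphs, and of no superlogarithmic lower bound.

We answer the question in three steps. **First**, we define *endpoint models*, which allow any encoder and any decoder and charge only for embedding length. **Second**, we construct vertex-transitive graphs showing that the answer is *no*, even for randomized models. **Third**, we show that the answer becomes *yes* once an inverse-polylogarithmic fraction of links is set aside. Storing those links explicitly gives an exact representation of sublinear length.

The closest earlier problem is adjacency labeling [7], where the decoder reports whether two nodes are adjacent. As is usual there (see also [8]), our lower bounds count the patterns carried by a small set of nodes. The difficulty is that a class of automorphic links cannot be prescribed freely: each equivalence must be witnessed by an automorphism of the whole graph. Such partitions are scarce. For example, Su and Xia [9] show that minimally transitive groups have only $2^{o(n)}$ orbital partitions up to isomorphism. We credit the ideas used in our proofs where they appear.

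## 2 Preliminaries

Graphs $G=(V_G,E_G)$ are finite, simple and undirected, and $\log$ has base 2. Following [1], a *link* is any pair in $V_G\times V_G$, whether or not it is an edge.

**Definition 2.1** (*orbit*). Let $\Sigma^G$ be the automorphism group of $G$. The **orbit** of a node $v$ is $\{\sigma(v)\mid\sigma\in\Sigma^G\}$, and $O_G$ is the set of orbits. The **symmetry measure** used in [1] is
$$r_G=1-\frac{|O_G|-1}{|V_G|-1}.$$
Thus $r_G=1$ means that $G$ is vertex-transitive.

**Definition 2.2** (*automorphic links*). Two links are **automorphic**, written $(u,v)\simeq(u',v')$, if $\sigma(\{u,v\})=\{u',v'\}$ for some $\sigma\in\Sigma^G$.

**Definition 2.3** (*orbital*). If a group $\Gamma$ acts on $V$, the **orbital** of an ordered pair is $\mathrm{Orb}(u,v)=\{(\gamma u,\gamma v)\mid\gamma\in\Gamma\}$.

For $\Gamma=\Sigma^G$, we have $(u,v)\simeq(u',v')$ exactly when $\mathrm{Orb}(u,v)$ equals $\mathrm{Orb}(u',v')$ or $\mathrm{Orb}(v',u')$. Our lower bounds use no node features. Our upper bounds hold for every permutation group, so they also apply when automorphisms must preserve features.

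## 3 The Expressive Power of Endpoint Models

### 3.1 Methods that decode links from their endpoints

**Pure GNNs.** These compute $g(\phi(u),\phi(v))$, where $\phi$ is constant on orbits.

**Sketching methods.** ELPH and BUDDY [4] estimate the structural features of a link from hashed sketches stored at its endpoints. Automorphic nodes generally have different sketches.

**Positional methods.** PEG [6] stores spectral coordinates at each node and compares the coordinates of the endpoints.

### 3.2 A General Framework for Endpoint Models

These methods share the following form.

**Definition 3.1** (*endpoint model*). A **$b$-bit endpoint model** for graphs with at most $n$ nodes consists of one decoder $g:\{0,1\}^b\times\{0,1\}^b\to\mathbb N$ and, for each such graph $G$, an embedding $\phi_G:V_G\to\{0,1\}^b$. Its link representation is
$$F_G(u,v)=g(\phi_G(u),\phi_G(v)).$$

**Definition 3.2** (*$\varepsilon$-complete model*). An endpoint model is **$\varepsilon$-complete** if the following hold for every $G$.

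1. *Invariance.* If $(u,v)\simeq(u',v')$, then $F_G(u,v)=F_G(u',v')$.
2. *Separation.* There is a symmetric set $B\subseteq V_G\times V_G$ of **exceptional links** such that non-automorphic links outside $B$ have different representations, and
$$|B\cap(\{u\}\times Y)|\le\varepsilon|Y|\qquad\text{for all }u\in V_G,\ Y\in O_G.$$

Let $b_\varepsilon(n)$ be the least $b$ for which such a model exists.

A $0$-complete model is a most expressive invariant representation of the links of each graph. Both conditions matter: constant embeddings satisfy the first, and node identifiers satisfy the second. The allowance $\varepsilon$ applies to each pair of orbits separately, that is, within each set of links that a Pure GNN must confuse.

Such a model can be made independent of node order. Fix $\phi_G$ on one graph in each isomorphism class and transport it along any isomorphism. By invariance, $F_G$ does not depend on the isomorphism chosen.

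**Theorem 3.3.** There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $n$.

1. $b_0(n)\ge(\log n)^{c\log\log n/\log\log\log n}$, even if only graphs with $r_G=1$ are considered.
2. $c\log^2 n\le b_\varepsilon(n)\le C\varepsilon^{-2}\log^{11}n$ for every $0<\varepsilon<1/2$.
3. $b_0(n)\le Cn^{2/3}\log^5 n$.

All proofs are in Appendix A. Parts 1 and 2 show that the cost exceeds every power of $\log n$ only because of a vanishing fraction of links. If all orbits have size at most $s$, taking $\varepsilon<1/s$ forces $B=\emptyset$. Graphs with polylogarithmic orbit sizes therefore have exact polylogarithmic embeddings.

Part 3 may look surprising, since by counting, a decoder that merely reports adjacency needs $(n-1)/2$ bits. A $0$-complete model separates edges from non-edges too, but it need not say which representations belong to edges. As in the expressiveness order of [1], links are compared within one graph.

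## 4 A Synthetic Family of Hard Graphs

We hide an arbitrary $t\times t$ binary matrix in the automorphism relation among the links on $4t$ nodes. The surrounding graph has $n$ nodes with $\log n=t^{o(1)}$. The $4t$ embeddings must then hold $t^2$ bits.

### 4.1 Functions with Prescribed Differences

For an abelian group $T$ and a function $\psi:T\to\mathbb F_2$, write $\partial_z\psi(x)=\psi(x+z)+\psi(x)$.

**Lemma 4.1.** Let $q\ge2$ be a power of two, $t=q^{q^2}$ and $r=q^{3q}$. There are a set $I$ of size $t$ and an abelian group $T$ with $\log|T|\le q^2r$ as follows. Each $i\in I$ has a set $J_i\subseteq I$ containing $i$, an element $a_i\in T$, and a function $\psi_i:T\to\mathbb F_2$ with $\psi_i(0)=0$, such that:

1. the vectors $w_h\in\mathbb F_2^I$ given by $w_h(i)=\mathbf 1[h\in J_i]$ span a space $U$ of dimension at most $r$;
2. if $h\in J_i$, then $\partial_{a_i}\psi_h$ is the constant $\mathbf 1[h=i]$;
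3. if $h\notin J_i$, then $\partial_{a_i}\psi_h$ is not constant;
4. the $2t$ elements $\pm a_i$ are distinct.

The lemma uses a graph that has a low-rank representation in one characteristic, while its complement has one in another. This idea comes from Frankl and Wilson [10] and Alon [11]. Cancelling some unwanted terms by a difference and the rest by a linear map is the mechanism of two-server private information retrieval due to Dvir and Gopi [12], as simplified in [13]. In those protocols the surviving term depends on the base point. Item 2 makes it constant, which is what allows us to build automorphisms.

### 4.2 The Graphs

View $U\otimes U$ as a space of $I\times I$ matrices over $\mathbb F_2$, and put
$$R_{ij}=\operatorname{span}\{w_h\otimes w_l\mid h\notin J_i\text{ or }l\notin J_j\}.$$
Every matrix in $R_{ij}$ has $(i,j)$ entry zero, so
$$w_i\otimes w_j\notin R_{ij}.\tag{1}$$

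**Definition 4.2** (*hard graph*). For $D\in\mathbb F_2^{I\times I}$, let
$$\Lambda_i(y)=\sum_{l\in I}D_{il}\,\psi_l(y)\,w_i\otimes w_l.$$
The **graph $G_D$** has node set $T\times T\times(U\otimes U)$. For all $i,j\in I$ and $x,y\in T$, it joins $(x,y,Z)$ to $(x+a_i,y+a_j,Z')$ exactly when
$$Z+Z'\in\Lambda_i(y)+R_{ij}.$$
Such an edge has **type** $(i,j)$ and **base** $(x,y)$. There are no other edges.

By item 4 of Lemma 4.1, there are no loops, and a pair of nodes has the form above for at most one type and base. Twisted linear constraints between fibers are familiar from the graphs of Cai, Fürer and Immerman [14]. Our twist is chosen so that all translations of $T\times T$ lift to automorphisms.

**Theorem 4.3.** For every $D$, the following hold.

1. $G_D$ is vertex-transitive, and $\log|V_{G_D}|\le q^{7q}$.
2. Any two edges of the same type are automorphic.
3. The links
$$e_{ij}=\big((-a_i,0,0),(0,a_j,0)\big),\qquad e'_{ij}=\big((0,-a_j,0),(a_i,0,0)\big)$$
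are automorphic if and only if $D_{ij}=0$.

The resulting lower bound does not depend on exact equality of outputs. It also covers random sketches, and tests that compare two link representations against a threshold.

**Theorem 4.4.** Suppose that a randomized encoder assigns $b$ bits to each node of $G_D$. A test sees the four endpoint embeddings of two links and the random seed, but not $D$. If, for every $D$ and every two links, it decides whether they are automorphic with probability at least $2/3$, then $b\ge t/50$.

A low value of $r_G$ does not exclude these examples. Adding a connected asymmetric component on $|V_{G_D}|^2$ nodes makes $r_G$ tend to zero and leaves the argument unchanged.

## 5 Do Short Embeddings Suffice for Most Links?

If $\Sigma^G$ is small, each node can store a description of its action. In general the group is too large for this. We show that a small quotient nevertheless determines the orbitals of most links.

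### 5.1 A Metric for Comparing Automorphic Nodes

**Definition 5.1** (*link distance*). Let $X,Y$ be orbits of a permutation group. The **link distance** of $x,x'\in X$ with respect to $Y$ is
$$\operatorname{dist}_Y(x,x')=\Pr_{y\in Y}\big[\mathrm{Orb}(x,y)\ne\mathrm{Orb}(x',y)\big],$$
where $y$ is uniform.

This is a pseudometric, and it is invariant under the group.

**Theorem 5.2.** Let $\Gamma$ be a permutation group on at most $n$ points, where $n\ge2$, and let $0<\eta<1$. For every orbit $X$ there is a normal subgroup $N_X$ of $\Gamma$ such that:

1. $\log[\Gamma:N_X]=O(\eta^{-1}\log^5 n)$, with an absolute implied constant;
2. $\operatorname{dist}_Y(x,\nu x)\le\eta$ for every $x\in X$, every $\nu\in N_X$ and every orbit $Y$.

The proof starts with Babai's argument for distinguishing points by a random sample [15]. It yields a subgroup of small index that moves points only slightly. That subgroup need not be normal, and the index of its normal core can be enormous. We obtain a suitable normal subgroup from the spectrum of a random walk on its conjugates.

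### 5.2 An $\varepsilon$-Complete Model

We first choose $O(\log n)$ automorphisms that generate a group $\Gamma$ with the same orbitals as $\Sigma^G$. We call the orbits of $N_X$ on $X$ *blocks*. Each node stores the name of its orbit, its block, and the action of the generators on the blocks of its orbit. This action generates a small group, so it has a short description.

The decoder outputs the orbit of the pair of blocks, which is invariant. By Theorem 5.2, most links belong to the majority orbital of their pair of blocks, and these links are represented exactly.

The exceptional links may include edges, which matter most in sparse graphs. If the maximum degree is $\Delta\ge1$, a further $O(\Delta\log n)$ bits remove all edges from $B$ (see the proof of Theorem 3.3, part 3).

## 6 Conclusion

Breaking symmetry lets an endpoint model escape the automorphic node problem, but polylogarithmic embeddings cannot represent all links exactly up to automorphism. They can do so for all but an inverse-polylogarithmic fraction of the links between each pair of orbits, while remaining invariant on every link. Sublinear length always suffices for an exact representation.

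**Limitations and Future Work.** We settle whether polylogarithmic length suffices, but not the exact growth rates. For fixed $\varepsilon$ the exponent lies between 2 and 11, and we do not know whether $b_0(n)=n^{o(1)}$. Our upper bounds concern information only: the encoder uses the automorphism group, and we do not claim that the model is efficient or learnable by message passing. They also depend, through [16], on the classification of finite simple groups. Finally, two-server retrieval has recently been improved [17]. An analogous improvement of Lemma 4.1 would strengthen our lower bound.

## References

[1] V. Lachi, F. Ferrini, A. Longa, B. Lepri, A. Passerini, M. Jaeger. Bridging theory and practice in link representation with graph neural networks. arXiv:2506.24018, 2025.

[2] B. Srinivasan, B. Ribeiro. On the equivalence between positional node embeddings and structural graph representations. *ICLR*, 2020.

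[3] M. Zhang, P. Li, Y. Xia, K. Wang, L. Jin. Labeling trick: A theory of using graph neural networks for multi-node representation learning. *NeurIPS*, 2021.

[4] B. P. Chamberlain et al. Graph neural networks for link prediction with subgraph sketching. *ICLR*, 2023.

[5] C. Shao, D. Loveland, T. Käfer, D. Koutra. Edge-level automorphism in GNNs: A quantitative framework and effective designs for link prediction. arXiv:2609.34729, 2026.

[6] H. Wang, H. Yin, M. Zhang, P. Li. Equivariant and stable positional encoding for more powerful graph neural networks. *ICLR*, 2022.

[7] S. Kannan, M. Naor, S. Rudich. Implicit representation of graphs. *SIAM J. Discrete Math.* 5, 1992.

[8] H. Hatami, P. Hatami. The implicit graph conjecture is false. *FOCS*, 2022.

[9] N. Su, B. Xia. Almost all vertex-transitive graphs and digraphs are Cayley. arXiv:2611.23641, 2026.

[10] P. Frankl, R. M. Wilson. Intersection theorems with geometric consequences. *Combinatorica* 1, 1981.

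[11] N. Alon. The Shannon capacity of a union. *Combinatorica* 18, 1998.

[12] Z. Dvir, S. Gopi. 2-server PIR with subpolynomial communication. *J. ACM* 63, 2016.

[13] B. Alon, A. Beimel, O. Lasri. Simplified PIR and CDS protocols and improved linear secret-sharing schemes. Cryptology ePrint Archive, 2024.

[14] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[15] L. Babai. On the order of uniprimitive permutation groups. *Ann. of Math.* 113, 1981.

[16] A. Lubotzky. Enumerating boundedly generated finite groups. *J. Algebra* 238, 2001.

[17] Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.

## A Proofs

We prove the results of Sections 4 and 5 first, and then derive Theorem 3.3.

### Proof of Lemma 4.1

Write $q=2^e$. Let $I$ be the set of words of length $q^2$ over $q$ letters, with Hamming distance $d_H$. Put
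$$J_i=\{h\in I\mid q\text{ divides }d_H(h,i)\}.$$

If $f\in\mathbb Q[z]$ has degree at most $q$, then the matrix $(f(d_H(h,i)))_{h,i}$ has rank at most $r$ over $\mathbb Q$. Indeed, each column is a sum of functions of $h$ that depend on at most $q$ positions. All such functions lie in the span of the $\binom{q^2}{q}q^q\le r$ indicators of assignments to $q$ positions.

**1.** Take $f(z)=\binom{z+q-1}{q-1}$. By Lucas' theorem, for an integer $z\ge0$ this number is odd exactly when $q\mid z$. So the vectors $w_h$ are the rows of the corresponding matrix modulo 2. Reducing an integer matrix modulo 2 cannot increase its rank.

For the other items, let
$$f(z)=\prod_{l=1}^q(z-lq),\qquad s=eq+q\le q^2.$$
Define $a_i\in(\mathbb Z/2^s)^I$ by $a_i(h)=f(d_H(h,i))$, and let $T$ be the group that these vectors generate. It is a quotient of a lattice of rank at most $r$, and its exponent divides $2^s$. Hence $\log|T|\le sr\le q^2r$.

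The coordinates of $a_i$ are of three kinds.

- We have $a_i(i)=2^{s-1}$, because $f(0)=q^q\,q!$ has 2-adic valuation $eq+q-1$.
- If $h\in J_i\setminus\{i\}$, then $a_i(h)=0$.
- If $h\notin J_i$, then every factor of $f(d_H(h,i))$ has valuation below $e$. The product has valuation below $eq\le s-1$, so $a_i(h)\notin\{0,2^{s-1}\}$.

Moreover, $a_i(h)$ is odd when $d_H(h,i)=1$. In particular, each coordinate maps $T$ onto $\mathbb Z/2^s$.

Let $\psi_h(x)$ be the top bit of $x(h)$. That is, $\psi_h(x)=1$ exactly when $x(h)\in\{2^{s-1},\dots,2^s-1\}$.

**2.** Adding $2^{s-1}$ flips the top bit, and adding $0$ preserves it.

**3.** If $\partial_{a_i}\psi_h$ is constant, then translation by $a_i(h)$ maps the upper half of the cycle $\mathbb Z/2^s$ onto itself or onto its complement. This forces $a_i(h)\in\{0,2^{s-1}\}$, and hence $h\in J_i$.

**4.** The vectors $\pm a_i$ take the value $2^{s-1}$ at coordinate $i$ and nowhere else, so each determines $i$. Also $a_i\ne-a_i$, since $a_i$ has an odd coordinate and $s\ge2$. ∎

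### Proof of Theorem 4.3

Consider a bijection of the form
$$(x,y,Z)\mapsto(x+z_1,\ y+z_2,\ Z+\Psi(x,y)).$$
It maps edges to edges of the same type, and so is an automorphism, provided that for all $i,j,x,y$,
$$\Psi(x+a_i,y+a_j)+\Psi(x,y)\equiv\Lambda_i(y+z_2)+\Lambda_i(y)\pmod{R_{ij}}.\tag{2}$$
We claim that the following maps satisfy (2), for all $z\in T$ and $h,l\in I$.

- **(A)** $z_1=z$, $z_2=0$, and $\Psi$ is any constant.
- **(B)** $z_1=z_2=0$, and $\Psi(x,y)$ is either $\partial_z\psi_h(x)\,w_h\otimes w_l$ or $\partial_z\psi_l(y)\,w_h\otimes w_l$.
- **(C)** $z_1=0$, $z_2=z$, and $\Psi(x,y)=\sum_{h,l}D_{hl}\,\psi_h(x)\,\partial_z\psi_l(y)\,w_h\otimes w_l$.

For (A), both sides of (2) vanish. For (B) and (C), only terms with $h\in J_i$ and $l\in J_j$ survive modulo $R_{ij}$. For these terms, item 2 of Lemma 4.1 gives
$$\partial_z\psi_h(x+a_i)=\partial_z\psi_h(x),\qquad\partial_z\psi_l(y+a_j)=\partial_z\psi_l(y).$$
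This proves (2) for (B). For (C), the left side of (2) is congruent to
$$\sum_{h\in J_i,\ l\in J_j}D_{hl}\,\partial_{a_i}\psi_h(x)\,\partial_z\psi_l(y)\,w_h\otimes w_l=\sum_{l\in J_j}D_{il}\,\partial_z\psi_l(y)\,w_i\otimes w_l,$$
which is congruent to the right side.

**1.** The maps (A) and (C) generate a transitive group. Also,
$$\log|V_{G_D}|\le2q^2r+r^2\le2r^2\le q^{7q}.$$

**2.** Using (A) and (C), move an edge of type $(i,j)$ so that its endpoints are $(0,0,0)$ and $(a_i,a_j,Z')$. Since $\Lambda_i(0)=0$, we have $Z'\in R_{ij}$.

Suppose that $h\notin J_i$, and let $l$ be arbitrary. By item 3 of Lemma 4.1, some $z$ satisfies
$$\partial_z\psi_h(a_i)+\partial_z\psi_h(0)=\partial_{a_i}\psi_h(z)+\partial_{a_i}\psi_h(0)=1.$$
Apply the first map in (B), followed by the constant shift that restores the endpoint $(0,0,0)$. This adds $w_h\otimes w_l$ to $Z'$. If $l\notin J_j$, the second map in (B) does the same. These tensors span $R_{ij}$, so we can reach $Z'=0$. All edges of type $(i,j)$ are therefore automorphic to one edge.

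**3.** The link $e_{ij}$ is an edge of type $(i,j)$ with base $(-a_i,0)$, since $\Lambda_i(0)=0$. The link $e'_{ij}$ is an edge exactly when $\Lambda_i(-a_j)\in R_{ij}$, and it then has type $(i,j)$.

For $l\in J_j$, item 2 of Lemma 4.1 gives $\psi_l(-a_j)=\mathbf 1[l=j]$. Hence
$$\Lambda_i(-a_j)\equiv D_{ij}\,w_i\otimes w_j\pmod{R_{ij}}.$$
If $D_{ij}=0$, the two links are automorphic by part 2. If $D_{ij}=1$, then $e'_{ij}$ is not an edge by (1), so they are not automorphic. ∎

### Proof of Theorem 4.4

Choose $D$ uniformly and independently of the seed $\omega$. Let $M$ be the list of embeddings of the $4t$ nodes $(\pm a_i,0,0)$ and $(0,\pm a_i,0)$. By Theorem 4.3, each $D_{ij}$ can be recovered from $(M,\omega)$ with probability at least $2/3$.

Write $\mathcal I$ for mutual information and $H_2$ for binary entropy. Independence of the entries of $D$ and Fano's inequality give
$$4tb\ \ge\ \mathcal I(D;M\mid\omega)\ \ge\ \sum_{i,j}\mathcal I(D_{ij};M\mid\omega)\ \ge\ t^2\big(1-H_2(1/3)\big)\ >\ 0.08\,t^2.\qquad∎$$

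### Proof of Theorem 5.2

Put $L=\lfloor\log n\rfloor+1$ and $\delta=\eta/(2L)$. In Steps 1–3 we fix an orbit $Y$ and write $\operatorname{dist}$ for $\operatorname{dist}_Y$.

**Step 1: a subgroup that moves points slightly.** Sample $k=\lceil2\delta^{-1}\ln n\rceil$ independent uniform points $y_1,\dots,y_k$ of $Y$. If $\operatorname{dist}(x,x')>\delta$, the probability that $\mathrm{Orb}(x,y_i)=\mathrm{Orb}(x',y_i)$ for all $i$ is below $n^{-2}$. So we may fix a sample for which this happens for no such pair.

Let $H$ be the pointwise stabilizer of the sample. Then $[\Gamma:H]\le n^k$. For $h\in H$ we have $\mathrm{Orb}(hx,y_i)=\mathrm{Orb}(x,y_i)$ for all $i$, so $\operatorname{dist}(x,hx)\le\delta$. Invariance of the distance gives
$$\operatorname{dist}(x,\gamma h\gamma^{-1}x)\le\delta\qquad(x\in X,\ h\in H,\ \gamma\in\Gamma).\tag{3}$$

Regard group elements as permutation matrices on $\mathbb R^X$, and define
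$$P_\gamma=\frac1{|H|}\sum_{h\in H}\gamma h\gamma^{-1},\qquad A=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}P_\gamma.$$
Each $P_\gamma$ is the orthogonal projection onto the vectors fixed by $\gamma H\gamma^{-1}$. The matrix $A$ is symmetric, positive semidefinite and stochastic, and it commutes with $\Gamma$.

Let $W$ be the sum of the eigenspaces of $A$ with eigenvalue at least $1/2$. It is invariant under $\Gamma$, and hence under every $P_\gamma$. Let $K_Y$ be the kernel of the action of $\Gamma$ on $W$. This is a normal subgroup.

**Step 2: $K_Y$ has small index.** Let $W_0$ be a subspace of $W$ of codimension $m$, and let $Q$ be the orthogonal projection onto $W\cap W_0^\perp$. The average of $\operatorname{tr}(QP_\gamma Q)$ over $\gamma$ is $\operatorname{tr}(QAQ)\ge m/2$. The eigenvalues of $QP_\gamma Q$ lie in $[0,1]$, so for some $\gamma$ its rank is at least $m/2$.

The image of $QP_\gamma Q$ lies in $Q(P_\gamma W)$, and the kernel of $Q$ on $W$ is $W_0$. Thus $W_0+P_\gamma W$ has codimension at most $m/2$ in $W$.

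Start from $W_0=0$ and repeat this $L$ times. Since $\dim W<2^L$, we obtain
$$W=P_{\gamma_1}W+\dots+P_{\gamma_L}W.$$
The subgroup $\bigcap_i\gamma_iH\gamma_i^{-1}$ fixes each summand pointwise, so it lies in $K_Y$. Therefore
$$\log[\Gamma:K_Y]\le Lk\log n=O(\eta^{-1}\log^4 n).$$

**Step 3: $K_Y$ moves points slightly.** Let $x'\in K_Yx$, and let $\mathbf e_x,\mathbf e_{x'}$ be the corresponding basis vectors. Every vector in $W$ has equal entries at $x$ and $x'$, so $\mathbf e_x-\mathbf e_{x'}\in W^\perp$. On $W^\perp$ the eigenvalues of $A$ lie in $[0,1/2)$. Hence
$$\|A^L\mathbf e_x-A^L\mathbf e_{x'}\|_1\le\sqrt n\cdot2^{-L}\cdot\sqrt2<2.$$
Both vectors are probability distributions, so their supports share a point. By (3), each step of the walk $A$ covers distance at most $\delta$. Thus $\operatorname{dist}(x,x')\le2L\delta=\eta$.

**Step 4: one subgroup for all $Y$.** Start with $N=\Gamma$. While some orbit $Y$ has $N\not\le K_Y$, replace $N$ by $N\cap K_Y$.

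The new group fixes a vector of $\mathbb R^X$ that the old group did not fix, so it has more orbits on $X$. The orbits on $X$ of a normal subgroup all have the same size, so this size is at least halved. There are therefore at most $\log n$ replacements.

The final group $N_X$ lies in every $K_Y$, which gives item 2 by Step 3. It is an intersection of at most $\log n$ of them, which gives item 1 by Step 2. ∎

### Proof of Theorem 3.3

We need two further facts. The first is standard, and we include a proof.

**Lemma A.1.** Let $G$ have at most $n$ nodes and let $d=2(\lfloor\log n\rfloor+1)$. Some $d$ elements of $\Sigma^G$ generate a group with the same orbitals as $\Sigma^G$.

*Proof.* For $H\le\Sigma^G$, let $W_H$ be the space of real $H$-invariant functions on $V_G\times V_G$ that sum to zero on each orbital of $\Sigma^G$. We need $W_H=0$.

Let $Q$ be the orthogonal projection onto $W_H$. For $\sigma\in\Sigma^G$, the operator $M_\sigma=(2\,\mathrm{Id}+\sigma+\sigma^{-1})/4$ is positive semidefinite and fixes every vector fixed by $\sigma$. Hence
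$$\dim W_{\langle H,\sigma\rangle}\le\operatorname{tr}(QM_\sigma Q).$$
The average of all $\sigma\in\Sigma^G$ annihilates $W_H$, so the average of this trace is $\frac12\dim W_H$. Some $\sigma$ therefore at least halves the dimension. Starting from the trivial group, where the dimension is below $n^2<2^d$, we finish within $d$ steps. ∎

**Theorem A.2** (Lubotzky [16]). There is an absolute constant $C_0$ such that the number of isomorphism classes of groups of order $m$ generated by $d$ elements is at most $m^{C_0d\log m}$.

**1.** Let $q$ be the largest power of two with $q^{7q}\le\log n$, and put $\lambda=\log\log n$. Then
$$7q\log q\le\lambda<28q\log q.$$
It follows that $q>\lambda/(28\log\lambda)$, and so
$$\log t=q^2\log q>\frac{\lambda^2}{784\log\lambda}.$$
The graphs $G_D$ are vertex-transitive and have at most $n$ nodes. A $0$-complete model gives an error-free test in Theorem 4.4, so it uses at least $t/50$ bits. This is the claimed bound.

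**2, upper bound.** Let $\Gamma=\langle\sigma_1,\dots,\sigma_d\rangle$ be given by Lemma A.1. It has the same node orbits as $\Sigma^G$. Apply Theorem 5.2 with $\eta=\varepsilon/4$, and let $m$ be its bound on the index, so that $\log m=O(\varepsilon^{-1}\log^5 n)$.

For $u$ in an orbit $X$, let $[u]=N_Xu$ be its block. Since $N_X$ is normal, $\Gamma$ permutes the blocks of $X$. It induces on them a transitive group of order at most $m$.

*The catalog.* Consider all $d$-tuples of permutations of $\{1,\dots,s\}$, for $s\le n$, that generate a transitive group of order at most $m$. Fix a catalog with one tuple from each class under relabeling of the points. It depends only on $n$ and $\varepsilon$.

A class is determined by an abstract group, a generating $d$-tuple and a point stabilizer. The stabilizer has a generating set of size at most $\log m$. By Theorem A.2, the catalog has at most
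$$m\cdot m^{C_0d\log m}\cdot m^d\cdot m^{\log m}$$
entries. An index into it takes $O(d\log^2m)=O(\varepsilon^{-2}\log^{11}n)$ bits.

*The encoder.* Number the orbits. For each orbit $X$, number its blocks so that $(\sigma_1,\dots,\sigma_d)$ acts on them as a catalog entry. A node $u\in X$ stores the number of $X$, the index of this entry, and the number of $[u]$.

*The decoder.* Given the embeddings of $u\in X$ and $v\in Y$, the decoder knows how each $\sigma_i$ acts on the blocks of both orbits. It can therefore compute the $\Gamma$-orbit of $([u],[v])$. Let $\kappa(u,v)$ consist of the numbers of $X$ and $Y$, together with the least pair of block numbers in this orbit. The output is an integer code of the set $\{\kappa(u,v),\kappa(v,u)\}$.

*Invariance.* The function $\kappa$ is constant on the orbitals of $\Gamma$, which are those of $\Sigma^G$. The output is also symmetric in $u$ and $v$.

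*Separation.* Let $B$ consist of the pairs $(u,v)$ whose orbital contains at most half of $[u]\times[v]$. This set is symmetric and is a union of orbitals.

Suppose that $(u,v)$ and $(u',v')$ lie outside $B$ and have the same output. After swapping $u'$ and $v'$ if necessary, $\kappa(u,v)=\kappa(u',v')$. Some element of $\Gamma$ then maps $[u']\times[v']$ onto $[u]\times[v]$. Both orbitals contain more than half of $[u]\times[v]$, so they coincide, and the links are automorphic.

*The size of $B$.* Fix orbits $X$ and $Y$. Choose $x\in X$ and $y\in Y$ uniformly and independently. Then choose $x'\in[x]$ and $y'\in[y]$ uniformly and independently. The point $y$ is independent of $(x,x')$, and $x'$ is uniform on $X$ and independent of $(y,y')$. Theorem 5.2, applied to $X$ and to $Y$, gives
$$\Pr[\mathrm{Orb}(x,y)\ne\mathrm{Orb}(x',y)]\le\eta,\qquad\Pr[\mathrm{Orb}(x',y)\ne\mathrm{Orb}(x',y')]\le\eta.$$
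Conditional on any $(x,y)\in B$, the orbitals of $(x,y)$ and $(x',y')$ differ with probability at least $1/2$. Hence $\Pr[(x,y)\in B]\le4\eta=\varepsilon$. By transitivity on $X$, the set $B$ occupies the same fraction of $\{u\}\times Y$ for every $u\in X$.

**2, lower bound.** Let $k$ be the largest integer for which $t=2^k$ satisfies $(t+1)^4\le n$. Choose any subsets $S_1,\dots,S_t$ of $\{1,\dots,t\}$, each of size $k$. Form the $2t$ classes of nodes
$$X_i=\{i\}\times\{0,1\}^{S_i},\qquad Y_j=\{y_j^0,y_j^1\},$$
and join $(i,z)$ to $y_j^{z_j}$ for each $j\in S_i$. Number the classes from $1$ to $2t$, and attach leaves so that every node of class $s$ has degree $t^2+s$. The graph has at most $(t+1)^4$ nodes.

Swapping $y_j^0$ with $y_j^1$ while flipping coordinate $j$ wherever it occurs extends to an automorphism. These automorphisms generate a group that is transitive on each class, and degrees distinguish the classes. So the classes are orbits.

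Let $x_i=(i,0)$, and compare the links $(x_i,y_j^0)$ and $(x_i,y_j^1)$.

- If $j\notin S_i$, they are automorphic and have the same representation.
- If $j\in S_i$, exactly one is an edge. Neither is exceptional, since $\varepsilon|Y_j|<1$, so their representations differ.

Thus $3t$ embeddings determine all the sets $S_i$. Counting gives $2^{3tb}\ge\binom tk^t$, and therefore
$$b\ge\frac13\log\binom tk\ge\frac{k(k-\log k)}3=\Omega(\log^2n).$$

**3.** Let $S$ be any union of classes of automorphic links such that each node has at most $\Delta$ partners in $S$, where $\Delta\ge1$. Number the classes of automorphic links. Extend the embedding of $u$ from part 2 by an identifier of $u$ and a list. For each $(u,v)\in S$, the list holds the identifier of $v$ and the class number of $(u,v)$. This takes $O(\Delta\log n)$ further bits.

On listed links, the decoder returns the class number, marked so that it differs from all outputs of part 2. On other links it acts as before. The model remains invariant, and its exceptional set is $B\setminus S$.

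Taking $S=E_G$ proves the remark in Section 5.2. Taking $S=B$ and $\Delta=\lceil\varepsilon n\rceil$ gives a $0$-complete model with
$$O(\varepsilon^{-2}\log^{11}n+\varepsilon n\log n)$$
bits. The choice $\varepsilon=n^{-1/3}\log^3n$ yields $O(n^{2/3}\log^5n)$. ∎
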